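# A Short Analysis of UCB with Dependent Stochastic Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a random feedback graph is correlated with the losses it reveals, side observations are biased. Cortes, DeSalvo, Gentile, Mohri and Zhang (2020) designed the algorithm UCB-DSG for this scenario and bounded its pseudo-regret by a sum over an independent set of a thresholded graph. We give a short, self-contained proof of their theorem, for the same algorithm with the same parameters. It rests on one confidence bound and one counting lemma: an edge whose failure probability is a small multiple of the gap of its endpoint is as useful as a deterministic edge. The proof also strengthens the theorem. Experts reached from the best expert by such an edge cause only bounded regret, so the trade-off parameter of the original bound is not needed.

## 1. Introduction

Feedback graphs (Mannor & Shamir, 2011) describe online learning problems in which playing one expert reveals the losses of some others. For stochastic losses and a fixed graph, Caron et al. (2012) extended the UCB algorithm (Auer et al., 2002) by averaging all observed losses. Lykouris et al. (2020) bounded the regret of this extension in terms of independent sets through a layering argument, which Mehta (2023) later sharpened.

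Cortes et al. (2020) let the graph be random and arbitrarily dependent on the losses. Plain averaging then fails, so their algorithm, UCB-DSG, filters edges by their estimated probabilities and imputes missing losses. Their proof of its regret bound is the only one we know. It takes four lemmas and three propositions, and it imports a peeled martingale inequality, a tail bound on the number of plays (Audibert et al., 2009), and the layering analysis. A central step compares the algorithm's random thresholds with deterministic ones, separately for three classes of experts.

We show that this comparison can be dropped. Call an edge into an expert *reliable* if its failure probability is at most a small constant times that expert's gap. As long as an expert can still be played, its counter is so small that the algorithm accepts every reliable edge into it. This single fact controls both terms of the regret bound. The only outside results we use are Hoeffding's lemma and Ville's inequality.

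Several ingredients come from earlier work. Our confidence bound treats the estimators in the same order as Cortes et al. (2020) and sums their biases in the same way, with two short inequalities replacing most of the calculation. They also use the fact that the best expert is played in most rounds. Deducing bounded regret from that fact follows Lattimore & Munos (2014); see also Gupta et al. (2019). The dyadic grouping of gaps is that of Lykouris et al. (2020). In place of their layers we use the standard greedy construction of an independent set; Dann et al. (2020) prove a related pigeonhole bound.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 states the theorem and its strengthening. Appendix A contains the complete proof, and Appendix B proves a complementary lower bound.

## 2. Learning Scenario

There are $K\ge2$ experts. The pairs $(G_t,\ell_t)$, $t\ge1$, are i.i.d., where $\ell_t\in[0,1]^K$ and $G_t$ is a directed graph on $[K]$ with all self-loops. Within a round, the graph and the losses may be dependent in any way. Let $N_t(i)$ be the out-neighborhood of $i$ in $G_t$. The learner plays $I_t$, and then sees $G_t$ and the losses $\ell_t(j)$ for $j\in N_t(I_t)$.

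Let $\mu_j=\mathbb E[\ell_t(j)]$, let $i^*$ be the best expert, and let $\Delta_j=\mu_j-\mu_{i^*}$. As in Cortes et al. (2020), the gaps $D=\{\Delta_j:j\ne i^*\}$ are positive. The pseudo-regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{I_t}$. We write

$$
q_{i,j}=1-p_{i,j}=\mathbb P\big(j\notin N_t(i)\big),\qquad
\nu_{i,j}=\mathbb E\big[\ell_t(j)\,\mathbb I\{j\notin N_t(i)\}\big]\in[0,q_{i,j}],
$$

$$
L_t=\log(Kt),\qquad H=\sum_{j\ne i^*}\Delta_j^{-2}\ \ge\ K-1 .
$$

Sums of inverse gaps always omit $i^*$.

## 3. Algorithm

We recall UCB-DSG with the parameters of Appendix B of Cortes et al. (2020). A subscript $t$ on an estimate, counter or parameter denotes its value at the *start* of round $t$, which is their subscript $t-1$. With $\bar t=\max\{t-1,1\}$, set

$$
\Lambda_t=\log\!\big(2K^3\bar t^{\,4}(\bar t+1)(1+\log(4\bar t+1))\big),
$$

$$
a_t=4\sqrt{\Lambda_t+\log 4},\qquad d_t=352\sqrt{\Lambda_t}+34+\sqrt{2\log(K(\bar t+1))}.
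$$

The maximum in $\bar t$ only serves to define round 1. Since $\Lambda_t\ge4$ and $Kt\le 4e^{\Lambda_t}\le(Kt)^9$, we have

$$
8\le a_t\le a_{t+1},\qquad 4\sqrt{L_t}\le a_t\le12\sqrt{L_t},\qquad 50a_t\le d_t\le100a_t. \tag{1}
$$

Let $\widehat q_{i,j,t}$ be the fraction of rounds $s<t$ with $j\notin N_s(i)$, and let $\widehat q_{i,j,1}=1$. For each $j$, the algorithm keeps a running average $\widehat\mu_j$ of $Q_j$ samples, and running averages $\widetilde\nu_{i,j}$, $i\in[K]$, of $U_j$ samples each. Each of these starts with one arbitrary sample in $[0,1]$, so $1\le Q_{j,t},U_{j,t}\le t$.

> **Algorithm 1: UCB-DSG.** In round $t$, play $I_t\in\operatorname{argmin}_j\big(\widehat\mu_{j,t}-d_t/\sqrt{Q_{j,t}}\big)$.
>
> Then, for each $j$, with $\widehat q=\widehat q_{I_t,j,t}$, $Q=Q_{j,t}$ and $U=U_{j,t}$, evaluate the tests
>
> $$\text{(A)}\ \ \widehat q\le\frac{2a_t}{\sqrt{Q+1}},\qquad \text{(B)}\ \ 1+\widehat q\le\frac{2\sqrt{U+1}+a_t}{\sqrt{Q+1}},\qquad \text{(C)}\ \ \widehat q\le\frac{a_t+1}{\sqrt{U+1}}.$$
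>
> - If (A) or (B) holds, add a sample to $\widehat\mu_j$. The sample is $\ell_t(j)$ if $j\in N_t(I_t)$, and $\widetilde\ell_t(j)=\min\{\widetilde\nu_{I_t,j,t}/\widehat q,\,1\}$ otherwise.
> - If (C) holds, add the sample $\ell_t(j)\,\mathbb I\{j\notin N_t(i),\,j\in N_t(I_t)\}$ to $\widetilde\nu_{i,j}$, for every $i$.

If $\widehat q=0$, then $\widetilde\ell_t(j)$ may be any fixed number in $[0,1]$. Tests (A) and (B) are the two branches of the minimum in the original threshold. Test (A) always holds for $j=I_t$, so $Q_{j,t}$ exceeds the number of plays of $j$ before round $t$.

## 4. Theoretical Guarantees

For thresholds $\bar\theta=(\theta_1,\dots,\theta_K)$, let $G_{\bar\theta}$ be the undirected graph that joins distinct $i$ and $j$ when $p_{i,j}\ge\theta_j$ and $p_{j,i}\ge\theta_i$. Let $\mathcal I(G)$ be the family of independent sets of $G$. In the following statement, an arbitrary constant $c$ stands for the $O(\cdot)$ terms in the original thresholds.

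**Theorem 1** (Cortes et al., 2020). *Fix $c\ge1$, and let $T\ge2$ and $0\le\rho\le cL_T/\sqrt T$. Let $K^*$ be any set of experts such that*

$$p_{i^*,j}\ge1-c\,\big(L_T/\Delta_j^2+1\big)^{-1/2}\qquad\text{for all }j\in K^*\setminus\{i^*\}.$$

*Put $\theta_j(\gamma)=1-\gamma$ for $j\in K^*$ and $\theta_j(\gamma)=1-\rho$ otherwise. Then UCB-DSG satisfies*

$$
R_T=O\left(\min_{\gamma\in[0,1)}\left(\max_{I\in\mathcal I(G_{\bar\theta(\gamma)})}\sum_{j\in I}\frac{\log(KT)\log T}{\Delta_j}+\frac{f(D,K)}{1-(1+\gamma)^2/4}\right)\right),
$$

*where $f(D,K)=H\log H$ and the implied constant depends only on $c$.*

This $f$ is the function specified in their Proposition 2, and the explicit thresholds given there are covered by $c=12$. Our proof shows that the whole second term can be replaced by $\log(2H)\sum_j1/\Delta_j$.

We derive Theorem 1 from a bound that does not involve $\gamma$. Call the pair $(i,j)$ **reliable** if

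$$q_{i,j}\le\Delta_j/1200 .$$

Every pair $(j,j)$ is reliable. Let $K^\circ=\{j:(i^*,j)\text{ is reliable}\}$, and let $G^\circ$ join distinct $i$ and $j$ when both $(i,j)$ and $(j,i)$ are reliable. For $\varepsilon\in(0,1]$, define

$$
V_\varepsilon=\{j\notin K^\circ:\Delta_j\ge\varepsilon\},\qquad
W_\varepsilon=\max_{I\in\mathcal I(G^\circ),\ I\subseteq V_\varepsilon}\ \sum_{j\in I}\frac1{\Delta_j}.
$$

**Theorem 2.** *There is an absolute constant $C$ such that, for all $T\ge1$ and $\varepsilon\in(0,1]$, UCB-DSG satisfies*

$$
R_T\le C\,W_\varepsilon L_T\log\frac2\varepsilon+C\log(2H)\sum_{j\in K^\circ}\frac1{\Delta_j}+T\max_{j:\,\Delta_j<\varepsilon}\Delta_j+4 .
$$

The experts in $K^\circ$ do not appear in $W_\varepsilon$, so the edges among them, which $\gamma$ was introduced to select, play no role. In particular, if $K^\circ=[K]$, taking $\varepsilon=\min D$ bounds the regret uniformly in $T$. Moreover, an edge can be reliable even though its probability does not tend to 1 as $T$ grows.

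### 4.1. Outline of the Pseudo-regret Analysis

Lemma 1 shows that the confidence intervals are valid, because the $k$-th sample of each average has bias $O(a_t/\sqrt k)$. After that, tests (B) and (C), the counters $U_j$ and the imputed losses play no further part.

Lemma 2 shows that when a suboptimal expert $j$ is played in round $t$, only $O(L_t/\Delta_j^2)$ recent rounds can have used an expert with a reliable edge into $j$. Applied to the self-loops and the edges leaving $i^*$, it gives the second term of Theorem 2 (Proposition 1). Applied to the edges of $G^\circ$, it gives the first term (Proposition 2).

### 4.2. Lower Bound

Cortes et al. (2020) describe $f$ in words as linear in $K$, while their formula $H\log H$ has an extra logarithm, as does ours. That factor cannot be removed.

**Theorem 3.** *There is an absolute constant $\Delta>0$ with the following property. For every large odd $K$, there is an instance with $D\subseteq[\Delta,1]$, $p_{i^*,j}=1$ and $p_{i,j}\ge1/2$ for all $i,j$, on which UCB-DSG with initial samples $0$ has $R_T=\Omega(K\log K)$ at $T=K^2$.*

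On these instances, take $K^*=[K]$ and $\gamma=1/2$. The graph $G_{\bar\theta(\gamma)}$ is then complete, and the first term of Theorem 1 is $O(\log^2K)$. Hence $f$ must be at least of order $K\log K$. Theorem 3 is not used in the other proofs.

## 5. Conclusion

The guarantee for UCB-DSG follows from two facts: its samples have rapidly decreasing bias, and it accepts reliable edges into any expert that is still being played. Measuring reliability against the gaps rather than the horizon removes the threshold comparison from the proof and the trade-off from the bound.

## A. Proofs of the Pseudo-regret Bounds

We use two classical facts. *Hoeffding's lemma* says that $\mathbb E\,e^{\eta(X-\mathbb EX)}\le e^{\eta^2/8}$ for $X\in[0,1]$ and real $\eta$. *Ville's inequality* says that a nonnegative supermartingale started at $1$ ever reaches $x>0$ with probability at most $1/x$.

Let $\mathbb E_r$ denote expectation given $I_r$ and the rounds before $r$. Consider any of the at most $3K^2$ averages $\widehat q_{i,j}$, $\widetilde\nu_{i,j}$, $\widehat\mu_j$. In round $r$ it receives a sample $X_r\in[0,1]$ exactly when an indicator $B_r$ equals $1$, and $B_r$ is fixed before $(G_r,\ell_r)$ is drawn. Put

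$$n_s=\sum_{r<s}B_r,\qquad M_s=\sum_{r<s}B_r\,(X_r-\mathbb E_rX_r).$$

Call round $t$ **good** if $|M_s|\le\frac12a_t\sqrt{n_s}$ for every average and every $s\le t$.

By Hoeffding's lemma, $\exp(\eta M_s-\eta^2n_s/8)$ is a supermartingale. By Ville's inequality with $\eta=\pm2a_t/\sqrt n$, a given average has a violation with $n_s=n\ge1$ with probability at most $2e^{-a_t^2/2}\le2(Kt)^{-8}$. A union bound over the averages and over $n<t$ shows that round $t$ fails to be good with probability at most $t^{-7}$. Let $\tau$ be the last round that is not good, or $0$ if there is none. Then

$$\mathbb E[\tau]\le\sum_{t\ge1}t\cdot t^{-7}<2. \tag{2}$$

The lemmas and propositions below hold on each sample path.

### A.1. Bounding the Estimation Error

**Lemma 1.** *If round $t$ is good, then for all $i,j$ and all $s\le t$,*

$$|\widehat q_{i,j,s}-q_{i,j}|\le\frac{a_t}{\sqrt{s+1}},\qquad|\widehat\mu_{j,s}-\mu_j|\le\frac{d_t}{\sqrt{Q_{j,s}}}.$$

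*Proof.* Write $a=a_t$. The first bound is trivial for $s=1$. For $s\ge2$, the error is at most $a/(2\sqrt{s-1})\le a/\sqrt{s+1}$.

Let $Z$ be one of the other averages at the start of a round $s\le t$, and let $n$ be its counter. Suppose that, for $2\le k\le n$, its $k$-th sample had conditional mean within $b/\sqrt k$ of a number $z\in[0,1]$. Adding the contributions of the initial sample, the noise and the biases gives

$$|Z-z|\le\frac1n\Big(1+\frac a2\sqrt n+\sum_{k=2}^n\frac b{\sqrt k}\Big)\le\frac{a+2b}{\sqrt n}. \tag{3}$$

It remains to bound the biases. Fix $j$ and a round $r<t$. Let $q,\widehat q,\nu,\widetilde\nu,\widetilde\ell,Q,U$ be the quantities for the pair $(I_r,j)$ in that round. Since $Q,U\le r$, the first bound shows that $|\widehat q-q|$ is at most both $a/\sqrt{Q+1}$ and $a/\sqrt{U+1}$.

*The averages $\widetilde\nu_{i,j}$.* The sample equals $\ell_r(j)\,\mathbb I\{j\notin N_r(i)\}$ unless $j\notin N_r(I_r)$, so its conditional mean is within $q$ of $\nu_{i,j}$. Under (C), we have $q\le3a/\sqrt{U+1}$. Thus (3) applies with $b=3a$, and for all $i$ and all $s\le t$,

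$$|\widetilde\nu_{i,j,s}-\nu_{i,j}|\le\frac{7a}{\sqrt{U_{j,s}}}\le\frac{10a}{\sqrt{U_{j,s}+1}}. \tag{4}$$

*The average $\widehat\mu_j$.* The sample has conditional mean $\mu_j-\nu+q\widetilde\ell$. Its bias $\beta=|q\widetilde\ell-\nu|$ is at most $q$, since $q\widetilde\ell$ and $\nu$ both lie in $[0,q]$. Moreover, $\widehat q\,\widetilde\ell=\min\{\widetilde\nu,\widehat q\}$ and $\nu=\min\{\nu,q\}$, so (4) gives

$$\beta\le|q-\widehat q|+\max\{|\widetilde\nu-\nu|,\,|\widehat q-q|\}\le\frac{11a}{\sqrt{U+1}}.$$

Under (A), $\beta\sqrt{Q+1}\le q\sqrt{Q+1}\le3a$. Under (B),

$$\beta\sqrt{Q+1}\le\beta\,\big(2\sqrt{U+1}+a\big)\le23a.$$

Thus (3) applies with $b=23a$, and $a+2b=47a\le d_t$ by (1). ∎

### A.2. Counting Reliable Observations

Let $c_0=2400^2$.

**Lemma 2.** *Suppose that $t>\tau$ and $I_t=j\ne i^*$. Let $S$ be the set of rounds $s\in(\tau,t]$ such that $L_s\ge L_t/2$ and $(I_s,j)$ is reliable. Then*

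$$|S|\le Q_{j,t}\le c_0L_t/\Delta_j^2 .$$

*Proof.* By Lemma 1 and the choice of $I_t$,

$$\mu_j-\frac{2d_t}{\sqrt{Q_{j,t}}}\le\widehat\mu_{j,t}-\frac{d_t}{\sqrt{Q_{j,t}}}\le\widehat\mu_{i^*,t}-\frac{d_t}{\sqrt{Q_{i^*,t}}}\le\mu_{i^*}.$$

Since $2d_t\le2400\sqrt{L_t}$, the second inequality of the lemma follows. Now let $s\in S$. Using (1),

$$Q_{j,s}+1\le2Q_{j,t}\le4c_0L_s/\Delta_j^2\le(1200\,a_s/\Delta_j)^2 .$$

Reliability therefore gives $q_{I_s,j}\le a_s/\sqrt{Q_{j,s}+1}$. Round $s$ is good and $Q_{j,s}\le s$, so Lemma 1 yields $\widehat q_{I_s,j,s}\le2a_s/\sqrt{Q_{j,s}+1}$. This is test (A). Hence every round of $S\setminus\{t\}$ increments $Q_j$, which starts at $1$. ∎

### A.3. Experts Reliably Observed from the Best Expert

**Proposition 1.** *Each $j\in K^\circ\setminus\{i^*\}$ is played $O(\log(2H)/\Delta_j^2)$ times after round $2\tau$.*

*Proof.* Suppose that $I_t=j$ with $t>2\tau$. Every round $s\in(t/2,t]$ has $s>\tau$, and it has $L_s\ge L_t/2$ because $(Ks)^2\ge Kt$. We count these rounds by the expert played.

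Since $(i^*,j)$ is reliable, Lemma 2 shows that $i^*$ is played in at most $c_0L_t/\Delta_j^2$ of them. Any other expert $i$ is played in at most $c_0L_t/\Delta_i^2$ of them, by Lemma 2 applied to its last play in $(t/2,t]$ and the reliable pair $(i,i)$. Hence $t/2\le2c_0HL_t$.

Since $K\le2H$ and $L_t\le\sqrt{Kt}$, this gives $\sqrt{Kt}\le8c_0H^2$, so $L_t=O(\log(2H))$. The number of plays of $j$ up to and including round $t$ is thus at most $Q_{j,t}\le c_0L_t/\Delta_j^2=O(\log(2H)/\Delta_j^2)$. ∎

### A.4. Extracting Independent Sets

**Proposition 2.** *For every $\varepsilon\in(0,1]$,*

$$\sum_{\tau<t\le T}\Delta_{I_t}\,\mathbb I\{I_t\in V_\varepsilon\}\le4c_0\,W_\varepsilon L_T\log_2(2/\varepsilon).$$

*Proof.* Split the rounds counted on the left into groups indexed by integers $k,m\ge0$, according to

$$\Delta_{I_t}\in(2^{-k-1},2^{-k}],\qquad L_t/L_T\in(2^{-m-1},2^{-m}].$$

Fix a group. Take its last remaining round $t$, select $j=I_t$, and delete all remaining rounds in which $j$ or a $G^\circ$-neighbor of $j$ is played. By Lemma 2, this deletes at most $c_0L_t/\Delta_j^2$ rounds, each with gap at most $2\Delta_j$. Together they contribute at most $2c_02^{-m}L_T/\Delta_j$.

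Repeat until the group is empty. The selected experts are distinct, lie in $V_\varepsilon$, and are pairwise non-adjacent in $G^\circ$. The group therefore contributes at most $2c_02^{-m}L_TW_\varepsilon$. Now sum over $m\ge0$ and $0\le k\le\log_2(1/\varepsilon)$. ∎

### A.5. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* By (2), the rounds $t\le2\tau$ contribute at most $4$ in expectation. In every later round, $I_t\in K^\circ$, or $I_t\in V_\varepsilon$, or $\Delta_{I_t}<\varepsilon$. Propositions 1 and 2 cover the first two cases. The third contributes at most $T\max_{j:\Delta_j<\varepsilon}\Delta_j$. ∎

*Proof of Theorem 1.* Fix $\gamma$ and let $W=\max_{I\in\mathcal I(G_{\bar\theta(\gamma)})}\sum_{j\in I}1/\Delta_j$. Singletons are independent, so $W\ge1/\Delta_j\ge1$ for all $j\ne i^*$. We prove

$$R_T=O\Big(WL_T\log T+\log(2H)\sum_j\frac1{\Delta_j}\Big), \tag{5}$$

with a constant depending only on $c$. This suffices, because the second term is at most $H\log(2H)=O(f(D,K)+1)$, the first term is $\Omega(1)$, and $1-(1+\gamma)^2/4\le1$.

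If $T<K$, then $R_T\le K-1\le\sum_j1/\Delta_j$. So assume $K\le T$, which gives $L_T\le2\log T$. Since $R_T\le T$, we may also assume that $T$ is large enough, in terms of $c$ alone, that

$$\frac c{\sqrt{L_T}}\le\frac1{1200}\qquad\text{and}\qquad\varepsilon:=\frac{1200\,cL_T}{\sqrt T}\le1 .$$

The first inequality gives $K^*\subseteq K^\circ$, so every $j\in V_\varepsilon$ has

$$1-\theta_j(\gamma)=\rho\le\varepsilon/1200\le\Delta_j/1200.$$

Thus every edge of $G_{\bar\theta(\gamma)}$ inside $V_\varepsilon$ is an edge of $G^\circ$, and so $W_\varepsilon\le W$. Also $\log(2/\varepsilon)=O(\log T)$. Finally, if $0<\Delta_j<\varepsilon$, then

$$T\Delta_j\le T\varepsilon^2/\Delta_j=O(WL_T^2)=O(WL_T\log T).$$

Theorem 2 now gives (5). ∎

## B. Proof of Theorem 3

Let $\kappa=2\cdot1200^2$, $\Delta=1/(16\kappa)$, $K=2m+1$ and $n=\lceil\kappa\log K\rceil$. Expert $i^*$ has constant loss $\Delta$. There are $m$ *decoys* with independent Bernoulli$(2\Delta)$ losses, and $m$ *hidden* experts with constant loss $1$. A fair coin is tossed independently in each round. On heads, $G_t$ is complete. On tails, it lacks exactly the edges $(i,j)$ with $j$ hidden and $i\notin\{j,i^*\}$.

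As $K\to\infty$, the following two events hold with probability tending to one.

1. Some decoy has loss $0$ in all of the first $n$ rounds. Indeed, each does so independently with probability $(1-2\Delta)^n\ge e^{-4\Delta n}\ge K^{-1/2}$.
2. For every $s>\log K$, at least a quarter of the tosses before round $s$ are tails. This follows from the strong law of large numbers.

Assume both events, and let $t$ be the first round after round 1 in which $i^*$ is played, if there is one. We show that $t>16m\log K$.

The decoys and $i^*$ pass test (A) in every round, so their counters equal $t$. By the first event, $t>n$. For large $K$, this implies $d_t^2\le1200^2\log(Kt)\le t$, so $\widehat\mu_{i^*,t}-d_t/\sqrt t\ge-1$. Write $a=a_t$. As $i^*$ is played and all averages are at most $1$, every hidden $j$ satisfies

$$Q_{j,t}\ge d_t^2/4\ge625a^2. \tag{6}$$

Suppose that some hidden $j$ is played at most $a^2$ times before round $t$, and consider the rounds $s<t$ with $I_s\ne j$. After a round $s\le\log K$, both counters of $j$ are at most $s+1\le a^2$. In a round $s>\log K$ we have $\widehat q_{I_s,j,s}\ge1/4$, so (C) requires $U_{j,s}+1\le16(a+1)^2\le25a^2$. Adding the plays of $j$ gives $U_{j,t}\le26a^2$, and hence $\sqrt{U_{j,t}+1}\le6a$.

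In those same rounds, (A) requires $Q_{j,s}+1\le64a^2$, and (B) requires $Q_{j,s}+1\le169a^2$. Adding the plays of $j$ gives $Q_{j,t}\le170a^2$, which contradicts (6).

So each hidden expert is played more than $a^2\ge16\log K$ times before round $t$, as claimed. With probability $1-o(1)$, every round $s$ with $2\le s\le16m\log K$ therefore costs at least $\Delta$. It follows that $R_{K^2}=\Omega(K\log K)$. ∎
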